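\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof and a Correction for\\ Carath\'eodory Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carath\'eodory Gradient Descent saves gradient evaluations by taking several steps on a small weighted subset of the data.
The main theorem of Cosentino, Oberhauser and Abate states that it converges for smooth convex losses, and bounds the error at step $j$ by a multiple of $\|\hat\theta_0-\theta^*\|^2/j$.
We prove convergence and the rate $O(1/j)$, in fact $o(1/j)$, by summing a single inequality.
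The stated bound follows for all sufficiently large $j$.
It cannot be proved for all $j$: on quadratic losses it can fail by an arbitrarily large factor.
It becomes true for all $j$ after a small change to the algorithm.
We also disprove and correct the companion theorem on general oracle directions.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the minimization over $\theta\in\R^n$ of an empirical risk
\[
f(\theta):=\EE[L_\theta(Z)]=\frac1N\sum_{i=1}^N L_\theta(z_i),
\]
where $Z$ is drawn uniformly from the data $z_1,\ldots,z_N$.
We work in the setting of Cosentino, Oberhauser and Abate~\cite{COA}.
Each loss is twice differentiable in $\theta$, with $0\preceq\nabla^2_\theta L_\theta(z_i)\preceq cI$, and $\theta^*$ is the minimizer of $f$, which we take to exist and be unique, as the statements in~\cite{COA} presuppose.
Write $h:=f-f(\theta^*)$.

Carath\'eodory Gradient Descent (CaGD) replaces $Z$ by a random variable with at most $n+1$ values and the same expected gradient at the current point.
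It descends on this reduced problem, with step size $\gamma$, until a control statistic calls for a new reduction.
The main theorem about its iterates $\hat\theta_j$ is \cite[Theorem~4]{COA}, which asserts that $\hat\theta_j\to\theta^*$ and
\begin{equation}\label{eq:claim}
h(\hat\theta_j)\le\frac{J\,\|\hat\theta_0-\theta^*\|^2}{2\gamma j}.
\end{equation}
Here $J$ is the largest number of steps made with one reduced variable, and $\gamma$ is at most the reciprocal of the smoothness constant.
Convergence is deduced there from \cite[Theorem~3]{COA}, which asserts that any convergent choice of directions stays convergent under this sampling.

\subsection{Related Literature}
The only analysis of CaGD known to us is that of~\cite{COA}.
It adapts the proof for gradient descent in which squared distances to $\theta^*$ telescope; Section~\ref{sec:discussion} explains why the adaptation fails.

A second classical proof tracks the reciprocal $1/h$, see \cite[Section~2.1.5]{Nesterov}.
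It needs only sufficient decrease and bounded iterates, and is used with the radius of a sublevel set in~\cite{BT}.
The closest work to our positive result is by Lee and Wright \cite[Section~2.1]{LW}.
For gradient descent, they bound the error through the harmonic mean of the squared distances to the solution, pass to the arithmetic mean, and obtain $o(1/j)$ from Ces\`aro's theorem.
Their argument could also be adapted to CaGD, and we borrow its last step.
We reach the arithmetic mean directly, with quadratic weights of the kind used for conditional gradient methods~\cite{FG,DN}.
Our treatment of general oracles is the classical descent argument of~\cite{Zangwill}.
Our modified algorithm uses the averaging of Nesterov and Shikhman~\cite{NS}, combined with a descent step as in linear coupling~\cite{AO}.

The steps between two reductions amount to one gradient step with a relative error.
For that model, \cite{VG} bounds gradient norms, and~\cite{VaG} proves lower bounds that exclude the rate $1/j^2$ but are compatible with $1/j$.
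Our counterexample to~\eqref{eq:claim} builds on an idea of Gupta, Balakrishnan and Ramdas~\cite{GBR}: on an ill-conditioned quadratic in dimension $m$, the path of gradient descent can be longer than the initial distance by a factor of order $\sqrt m$.

\subsection{Contribution}
We do not prove the two theorems of~\cite{COA} as printed, because both are false. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item CaGD converges at the rate $o(1/j)$, so \eqref{eq:claim} holds for all large $j$.
For every $j$, a bound of the same form holds with the mean squared distance of the reduction points in place of $\|\hat\theta_0-\theta^*\|^2$, and a constant at most four times larger when $\gamma\le1/c$ (Theorem~\ref{th:rate}).
The proof sums one inequality.
It needs no prior convergence theorem, no comparison of successive distances and no reciprocals.
\item If the reductions are made at suitably averaged points, then \eqref{eq:claim} holds exactly as printed (Theorem~\ref{th:exact}).
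\item For the unmodified algorithm, \eqref{eq:claim} fails even if multiplied by an absolute constant (Theorem~\ref{th:counter}).
The statement on general directions fails too (Theorem~\ref{th:counteroracle}), but holds under a descent condition (Theorem~\ref{th:general}).
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:background} recalls recombination.
Section~\ref{sec:GD} describes the algorithm and proves the positive results.
Section~\ref{sec:counter} gives the counterexamples and locates the gap in the original argument.

\section{The Recombination Problem}\label{sec:background}
The reduction rests on the following form of Carath\'eodory's theorem.

\begin{theorem}[Carath\'eodory, see {\cite[Theorem~17.1]{Rockafellar}}]\label{th:cath}
For every map $F:\{z_1,\ldots,z_N\}\to\R^n$ there is a random variable $\hat Z$, taking at most $n+1$ values among the $z_i$, such that $\EE[F(\hat Z)]=\EE[F(Z)]$.
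\end{theorem}

Such a $\hat Z$ is called a \emph{recombination}.
It is usually not unique, and \cite[Algorithm~1]{COA} allows any choice.
We need Theorem~\ref{th:cath} only to know that the algorithm can be run.

\section{Carath\'eodory Gradient Descent (CaGD)}\label{sec:GD}
At step $j$ an oracle supplies a direction $D_j(z)$ for each data point.
It may depend on $j$ and on the iterates so far.
The \emph{gradient oracle} is $D_j(z)=-\nabla_\theta L_{\hat\theta_j}(z)$.

\paragraph{Phases and the control statistic.}
The algorithm runs in phases $k=0,1,\ldots$, with one recombination in each.
Phase $k$ starts from an \emph{anchor} $a_k$, and we set
\[
g_k:=\nabla f(a_k),\qquad r_k:=\|a_k-\theta^*\|,\qquad
\Delta_k(\theta):=g_k\cdot(\theta-a_k)+\frac c2\|\theta-a_k\|^2 .
\]
Steps are accepted while they strictly decrease $\Delta_k$, up to a cap of $M$ steps (called it\_max\_Ca in~\cite{COA}).
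Algorithm~\ref{algo} restates the method of \cite[Section~3]{COA} in this notation.
We omit the stopping tolerances, which only truncate the sequence.
A run that stops has reached $\theta^*$, so statements about limits refer to infinite runs.

\begin{algorithm}[ht]
\caption{CaGD~\cite{COA}, written in phases}\label{algo}
\begin{algorithmic}[1]
\State Choose $\hat\theta_0$ and set $j\gets0$
\For{$k=0,1,\ldots$}
 \State $a_k\gets\hat\theta_j$; stop if $g_k=0$
 \State Choose a recombination $\hat Z_k$ with $\EE[D_j(\hat Z_k)]=\EE[D_j(Z)]$
 \For{$s=1,\ldots,M$}
  \State $\theta\gets\hat\theta_j+\gamma\,\EE[D_j(\hat Z_k)]$
  \State If $\Delta_k(\theta)\ge\Delta_k(\hat\theta_j)$, discard $\theta$ and end phase $k$
  \State $\hat\theta_{j+1}\gets\theta$, \ $j\gets j+1$ \Comment{$\theta$ is accepted}
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

If $\hat\theta_1,\ldots,\hat\theta_j$ come from $k$ phases and $J\le M$ is the largest number of them in one phase, then $j\le Jk$.

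\paragraph{What one phase guarantees.}
Let $b_k$ be the first point proposed in phase $k$.
By the choice of $\hat Z_k$, it is the full-data step from $a_k$.
Taylor's formula and the acceptance rule give
\begin{equation}\label{eq:phase}
h(\theta)\le h(a_k)+\Delta_k(\theta)\le h(a_k)+\Delta_k(b_k)
\quad\text{for all $\theta$ accepted in phase $k$.}
\end{equation}
For the gradient oracle, $b_k=a_k-\gamma g_k$ and
\begin{equation}\label{eq:eta}
\Delta_k(b_k)=-\eta\|g_k\|^2,\qquad \eta:=\gamma\Big(1-\frac{c\gamma}{2}\Big).
\end{equation}
Thus $b_k$ is always accepted if $0<\gamma<2/c$, and the algorithm never moves if $\gamma\ge2/c$.
For $\gamma\le1/c$ we have $\eta\ge\gamma/2$.

\paragraph{Sublevel sets.}
Let $\mu>0$ be the minimum of $h$ on the unit sphere around $\theta^*$.
By convexity, $h(\theta)\ge\mu\|\theta-\theta^*\|$ outside this sphere, so the sublevel sets of $h$ are compact.
Hence a sequence along which $h\to0$ converges to $\theta^*$, its only possible limit point.
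By~\eqref{eq:phase}, the iterates of Algorithm~\ref{algo} stay in $S:=\{h\le h(\hat\theta_0)\}$.
Put $R:=\max_{\theta\in S}\|\theta-\theta^*\|$.

\subsection{Convergence and convergence rate}
The three theorems below are independent of one another.
The first concerns general oracles.

\begin{theorem}\label{th:general}
Suppose that $\Delta_k(b_k)\le-\varphi(a_k)$ for all $k$, where $\varphi:\R^n\to[0,\infty)$ is continuous and positive away from $\theta^*$.
Then $\hat\theta_j\to\theta^*$.
\end{theorem}

\begin{proof}
Every $b_k$ is accepted, and~\eqref{eq:phase} gives $\sum_k\varphi(a_k)\le h(\hat\theta_0)$.
So $\varphi$ vanishes at every limit point of the bounded sequence $(a_k)$, and $a_k\to\theta^*$.
By~\eqref{eq:phase} again, $h(\hat\theta_j)\to0$.
\end{proof}

The next theorem is the corrected form of \cite[Theorem~4]{COA}.

\begin{theorem}\label{th:rate}
Run Algorithm~\ref{algo} with the gradient oracle and $0<\gamma<2/c$.
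If $\hat\theta_j$ is accepted in phase $k-1$, then
\begin{equation}\label{eq:rate}
h(\hat\theta_j)\le\frac{J}{\eta j}\cdot\frac1k\sum_{i=0}^{k-1}r_i^2\le\frac{JR^2}{\eta j}.
\end{equation}
Moreover $\hat\theta_j\to\theta^*$ and $j\,h(\hat\theta_j)\to0$.
In particular, \eqref{eq:claim} holds for all but finitely many $j$.
\end{theorem}

\begin{proof}
Convexity gives $h(a_i)\le r_i\|g_i\|$.
Put $t:=(i+1)\|g_i\|$.
By~\eqref{eq:phase} and~\eqref{eq:eta}, every $\theta$ accepted in phase $i$ satisfies
\[
(i+1)^2h(\theta)-i^2h(a_i)\le(2i+1)h(a_i)-\eta t^2\le 2r_it-\eta t^2\le r_i^2/\eta .
\]
Sum over $i<k$, taking $\theta=a_{i+1}$ for $i<k-1$ and $\theta=\hat\theta_j$ for $i=k-1$.
This yields $k^2h(\hat\theta_j)\le\sum_{i<k}r_i^2/\eta$, and~\eqref{eq:rate} follows from $j\le Jk$ and $r_i\le R$.
As $J\le M$, we get $h(\hat\theta_j)\to0$ and hence $\hat\theta_j\to\theta^*$.
Then $r_i\to0$, so the mean in~\eqref{eq:rate} tends to $0$, and so does $j\,h(\hat\theta_j)$.
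\end{proof}

The first inequality in~\eqref{eq:rate} does not use uniqueness, and holds for any minimizer $\theta^*$.
It gives $h(\hat\theta_j)\to0$ even if the set of minimizers is unbounded.
Indeed, $\Delta_i(a_{i+1})<0$ forces $\|a_{i+1}-a_i\|\le2\|g_i\|/c$, and $\eta\sum_i\|g_i\|^2\le h(\hat\theta_0)$.
Cauchy--Schwarz on the tails of this series gives $r_k=o(\sqrt k)$, so $k^{-2}\sum_{i<k}r_i^2\to0$.

\subsection{Recovering the original bound}
To obtain~\eqref{eq:claim} for every $j$ it suffices to move the anchors.
Let $w_k$ be the last point accepted before phase $k$, with $w_0:=\hat\theta_0$.
In place of $a_k=w_k$, take
\begin{equation}\label{eq:anchor}
a_k:=\frac{k\,w_k+v_k}{k+1},\qquad v_k:=\hat\theta_0-\gamma\sum_{i<k}g_i,
\end{equation}
and run phase $k$, including its recombination and its first step, from $a_k$.
This costs one extra stored vector, and each phase still uses one full gradient.

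\begin{theorem}\label{th:exact}
With the anchors~\eqref{eq:anchor}, the gradient oracle and $0<\gamma\le1/c$, the bound~\eqref{eq:claim} holds for every $j\ge1$, and $\hat\theta_j\to\theta^*$.
\end{theorem}

\begin{proof}
Relations~\eqref{eq:phase} and~\eqref{eq:eta} hold for any anchors.
Together with convexity they give, for $\theta$ accepted in phase $i$,
\begin{align*}
(i+1)h(\theta)-i\,h(w_i)
&\le h(a_i)+i\big(h(a_i)-h(w_i)\big)-\tfrac\gamma2\|g_i\|^2\\
&\le g_i\cdot(v_i-\theta^*)-\tfrac\gamma2\|g_i\|^2
=\frac{\|v_i-\theta^*\|^2-\|v_{i+1}-\theta^*\|^2}{2\gamma},
\end{align*}
because $a_i+i(a_i-w_i)=v_i$.
If $\hat\theta_j$ is accepted in phase $k-1$, sum over $i<k$ with $\theta=w_{i+1}$, except that $\theta=\hat\theta_j$ in the last term.
We obtain $k\,h(\hat\theta_j)\le\|\hat\theta_0-\theta^*\|^2/(2\gamma)$, and $j\le Jk\le Mk$ gives both claims.
\end{proof}

\section{Counterexamples}\label{sec:counter}
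We return to the unmodified Algorithm~\ref{algo}.
Throughout this section $c=1$, $\gamma=1/2$, and the cap $M\ge2$ is arbitrary.

\subsection{A convergent oracle is not enough}

\begin{theorem}\label{th:counteroracle}
There are a quadratic problem and an oracle for which the full-data iteration $\theta_{j+1}=\theta_j+\gamma\,\EE[D_j(Z)]$ converges to $\theta^*$ from every initial point, while a run of Algorithm~\ref{algo} converges to a different point.
\end{theorem}

\begin{proof}
Take the four data points $(\pm1,\pm1)$ and $L_\theta(z)=\frac12\|\theta-z\|^2$.
Then $\theta^*=0$ and $\Delta_k=f-f(a_k)$.
Let $D_j(z)$ be the projection of the negative gradient $z-\theta$, at the current iterate $\theta$, onto the first axis if $M$ divides $j$, and onto the second axis otherwise.
Each full-data step halves a coordinate, and each coordinate is halved infinitely often, so $\theta_j\to0$.

When $M$ divides $j$, the uniform variable on $\{(1,1),(-1,1)\}$ is a recombination for $D_j$.
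Start from $(x,y)=(1,2)$ and always use this variable.
The steps are $x\mapsto x/2$ and $y\mapsto(y+1)/2$.
Both preserve $x>0$, $y>1$ and strictly decrease $f$, so all steps are accepted.
Every phase therefore starts at a multiple of $M$, the run is admissible, and $\hat\theta_j\to(0,1)$.
\end{proof}

\subsection{The initial distance does not control the rate}
The idea is to let $m$ coordinates travel a path of length of order $m$, starting at distance $\sqrt m$ from the minimizer.
The reduced steps convert a fixed fraction of this length into a drift along one more coordinate, in which $f$ is almost flat.

\begin{theorem}\label{th:counter}
For every $m\ge1$ there are quadratic losses on $\R^{m+1}$ satisfying the assumptions of Section~\ref{sec:intro}, and a run of Algorithm~\ref{algo} with the gradient oracle, such that at step $j=2^{m+2}$ we have $J=2$ and
\[
h(\hat\theta_j)\ge\frac{m}{57600}\cdot\frac{J\,\|\hat\theta_0-\theta^*\|^2}{2\gamma j}>0 .
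\]
\end{theorem}

\begin{proof}
\emph{The risk and the anchors.}
Put $K:=2^{m+1}$, $j:=2K$ and $\varepsilon:=1/j$.
Let $\Lambda$ be diagonal with entries $\lambda_i:=\frac{16}{15}(1-2^{-1/2^i})\in(0,1)$, $1\le i\le m$, and set
\[
f(x,y):=\tfrac12x^\top\Lambda x+\tfrac\varepsilon2y^2,\qquad (x,y)\in\R^m\times\R .
\]
Then $\theta^*=0$ and $h=f$.
Define $a_k=(x_k,y_k)$ by $x_0=(1,\ldots,1)$, $y_0=0$ and
\[
a_{k+1}:=a_k-g_k+\tfrac14u_k,\qquad
g_k=(\Lambda x_k,\varepsilon y_k),\qquad
u_k:=\tfrac14\big(\Lambda x_k,\|\Lambda x_k\|\big).
\]
In coordinates,
\[
x_{k+1}=x_k-\tfrac{15}{16}\Lambda x_k,\qquad
y_{k+1}=(1-\varepsilon)y_k+\tfrac1{15}\|x_{k+1}-x_k\| .
\]
The $i$th coordinate of $x_k$ is $2^{-k/2^i}$, which falls from $1/2$ to $1/4$ during the steps $2^i\le k<2^{i+1}$.
These $m$ ranges are disjoint, so $\sum_{k<K}\|x_{k+1}-x_k\|\ge m/4$.
Since $(1-\varepsilon)^K\ge1-K\varepsilon=1/2$, we get $y_K\ge m/120$.
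Thus
\[
h(a_K)\ge\frac\varepsilon2y_K^2\ge\frac{m^2}{28800\,j},
\]
whereas the right side of~\eqref{eq:claim} with $J=2$ equals $2m/j$.
It remains to find data for which CaGD goes from $a_k$ to $a_{k+1}$ in a phase of two steps, for each $k<K$.

\emph{The data.}
Since $y_k\ge0$, we have $u_k\cdot g_k\ge\frac14\|\Lambda x_k\|^2=2\|u_k\|^2>0$.
Hence
\[
A_k:=\frac{u_ku_k^\top}{u_k\cdot g_k}
\quad\text{satisfies}\quad 0\preceq A_k\preceq\tfrac12I,\qquad A_kg_k=u_k .
\]
A data point will be a pair $z=(A,q)$ of a symmetric matrix and a vector, with loss $L_\theta(z):=\frac12\theta^\top A\theta+q\cdot\theta$.
Let $\bar z:=(\nabla^2f,0)$.
The data consist of $z_k:=(A_k,g_k-A_ka_k)$ for $0\le k<K$, and of $N-K$ copies of
\[
z':=\frac{1}{N-K}\Big(N\bar z-\sum_{k<K}z_k\Big).
\]
Their mean is $\bar z$ and the loss is linear in $z$, so the empirical risk is $f$.
As $N\to\infty$ we have $z'\to\bar z$, and $0\prec\nabla^2f\prec I$.
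So for large $N$ every loss has its Hessian between $0$ and $I$.

\emph{The run.}
The gradient of $L_\theta(z_k)$ at $\theta=a_k-d$ is $g_k-A_kd$.
In particular the constant variable $\hat Z_k\equiv z_k$ is a recombination at $a_k$, and we choose it.
Drop the index $k$.
The proposed points are $a-d_s$, where $d_0=0$ and $d_{s+1}=d_s+\frac12(g-Ad_s)$.
This gives
\[
d_1-g=-\tfrac12g,\qquad d_2-g=-\tfrac14Ag,\qquad
d_3-g=\big(\tfrac12I-\tfrac34A+\tfrac18A^2\big)g .
\]
As $0\preceq A\preceq\frac12I$, the last matrix is $\succeq\frac18I$, and therefore
\[
\|d_0-g\|>\|d_1-g\|>\|d_2-g\|,\qquad
\|d_2-g\|\le\tfrac18\|g\|\le\|d_3-g\| .
\]
Now $\Delta(a-d)=\frac12\|d-g\|^2-\frac12\|g\|^2$.
So two steps are accepted, and the third, if the cap allows it, is rejected.
The phase ends at $a_k-g_k+\frac14A_kg_k=a_{k+1}$.
Hence $\hat\theta_j=a_K$ and $J=2$.
\end{proof}

\subsection{Discussion of results}\label{sec:discussion}
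First, we locate the gap in the proof of~\eqref{eq:claim} in~\cite{COA}.
Take any $c$ and $\gamma\le1/c$, and let $\hat\theta_j$ be accepted in phase $k-1$.
For each $i<k$, repeated use of~\eqref{eq:phase} and convexity give
\[
2\gamma\,h(\hat\theta_j)\le2\gamma\,g_i\cdot(a_i-\theta^*)-\gamma^2\|g_i\|^2
=\|a_i-\theta^*\|^2-\|b_i-\theta^*\|^2 .
\]
In~\cite{COA} the sum of the right sides is bounded by $\|\hat\theta_0-\theta^*\|^2$.
That step is valid, and yields~\eqref{eq:claim}, under the extra hypothesis $\|a_{i+1}-\theta^*\|\le\|b_i-\theta^*\|$ for all $i$.
The control statistic does not enforce this hypothesis.

Second, the failure does not depend on how the steps of a phase are counted.
Counting rejected steps, or replacing $J$ by a fixed cap $M$, changes~\eqref{eq:claim} by a factor independent of $m$.
For $M=2$ no step of either example is rejected at all.
If $J$ were instead read as the total number of steps made with reduced variables, then $J=j$.
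The bound would then express no rate, and would follow at once from $h(\hat\theta_j)\le h(\hat\theta_0)\le\frac c2\|\hat\theta_0-\theta^*\|^2$.

Third, in Theorem~\ref{th:counter} each coordinate of $x_k$ decreases within $[0,1]$, so $r_k\le\sqrt m+m/15$.
The first bound in~\eqref{eq:rate} is then of order $m^2/j$, and the example attains it up to an absolute constant.
We do not claim that the constant $1/\eta$ is optimal.

Finally, both examples use the freedom to choose the recombination.
They refute the theorems as stated, but do not describe the typical behaviour of a particular recombination routine, and they do not bear on the experiments in~\cite{COA}.

\section{Summary}
Each phase of CaGD inherits the decrease guaranteed for one full gradient step.
Summing this fact with quadratic weights proves convergence, an explicit $O(1/j)$ bound and the rate $o(1/j)$.
The bound in terms of the initial distance holds eventually, but can fail before then because reduced steps may drift away from the minimizer.
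Averaging the anchors restores it at every step.

\begin{thebibliography}{99}

\bibitem{AO}
Z.~Allen-Zhu and L.~Orecchia.
Linear coupling: An ultimate unification of gradient and mirror descent.
arXiv:1407.1537, 2014.

\bibitem{BT}
A.~Beck and L.~Tetruashvili.
On the convergence of block coordinate descent type methods.
\emph{SIAM J. Optim.}, 23(4):2037--2060, 2013.

\bibitem{COA}
F.~Cosentino, H.~Oberhauser, and A.~Abate.
Carath\'eodory sampling for stochastic gradient descent.
arXiv:2006.01819, 2020.

\bibitem{DN}
N.~Doikov and Yu.~Nesterov.
Affine-invariant contracting-point methods for convex optimization.
arXiv:2009.08894, 2020.

\bibitem{FG}
R.~M. Freund and P.~Grigas.
New analysis and results for the Frank--Wolfe method.
arXiv:1307.0873, 2013.

\bibitem{GBR}
C.~Gupta, S.~Balakrishnan, and A.~Ramdas.
Path length bounds for gradient descent and flow.
arXiv:1908.01089, 2019.

\bibitem{LW}
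C.-P. Lee and S.~J. Wright.
First-order algorithms converge faster than $O(1/k)$ on convex problems.
In \emph{Proc. 36th ICML}, 2019. arXiv:1812.08485.

\bibitem{Nesterov}
Yu.~Nesterov.
\emph{Lectures on Convex Optimization}.
Springer, 2018.

\bibitem{NS}
Yu.~Nesterov and V.~Shikhman.
Quasi-monotone subgradient methods for nonsmooth convex minimization.
\emph{J. Optim. Theory Appl.}, 165:917--940, 2015.

\bibitem{Rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{VaG}
A.~Vasin and A.~Gasnikov.
Applying potential theory to lower bounds for gradient methods with a relative error oracle.
arXiv:2611.38643, 2026.

\bibitem{VG}
P.~Vernimmen and F.~Glineur.
Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions.
arXiv:2506.17145, 2025.

\bibitem{Zangwill}
W.~I. Zangwill.
\emph{Nonlinear Programming: A Unified Approach}.
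Prentice-Hall, 1969.

\end{thebibliography}
\end{document}
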